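# Identification of Linear Systems with Few Multiplicative Noise Channels from a Dimension-Free Number of Moment Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with multiplicative noise can be identified from the means and second moments of its state, averaged over independent rollouts. The known method needs a rollout length quadratic in the state dimension $n$, and it determines the noise covariance only up to an equivalence class. This paper asks how short the rollouts can be when the noise enters through $r$ unknown channels. For $n\ge 7r+4$ the answer is exactly $2r+2$. That many steps determine the nominal matrix and the whole state-noise covariance of almost every system, and $2r+1$ steps fail for almost every system. The required length stays proportional to $r$ up to $r\approx n^2/9$. Without a bound on $r$, quadratic length is necessary on an open set of systems. For nearly lossless systems with a randomized initial distribution, however, a semidefinite program succeeds without such a bound, using $O(r^3\log n)$ steps and a number of rollouts nearly linear in $n$.

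## 1 Introduction

Multiplicative noise describes random variation of the parameters of a system, such as a fluctuating stiffness or an unreliable communication link. In the usual model, a few scalar sources perturb the dynamic matrix along fixed directions. We call these sources *channels*. Their number may be small even when the state is large, and their directions are seldom known.

Xing et al. (2022) identify such systems by averaging over rollouts and fitting the dynamics of the first two moments. Their estimator never pairs a state with its successor. It therefore also applies to population snapshots, in which individuals cannot be followed over time. Its price is a rollout length of at least $[n(n+1)+m(m+1)]/2$ for $n$ states and $m$ inputs, which exceeds 5000 steps when $n=100$.

That length is necessary for their regression matrix to be invertible. But every step supplies about $n^2/2$ numbers, and a system with $r$ channels has only about $(r+1)n^2$ parameters. Can the length then be independent of $n$? Counting does not decide this, because the experimenter does not choose the second moments on which the dynamics are tested. The unknown system generates them.

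### 1.1 Related Work

The closest work is Xing et al. (2022). Coppens and Patrinos (2022) treat the second-moment dynamic as a completely positive map and estimate it from paired transitions, possibly with known noise directions. In continuous time, Wang et al. (2023) give rank conditions for identifying the generator. Liu and Wang (2026) study one unknown channel. Even there, their identifiability condition asks the observed second moments to span all symmetric matrices, so quadratically many are required.

Aalto and Gonçalves (2019) identify linear systems without multiplicative noise from snapshots. In quantum tomography, two chosen states determine a unitary channel (Reich et al., 2013; Baldwin et al., 2014). These works correspond to $r=0$, for which no novelty is claimed. Kuklina et al. (2026) treat qubit channels of rank two.

General recovery theorems use generic linear measurements (Breiding et al., 2023) or independent random ones (Kliesch et al., 2019). They do not cover measurements that come from one orbit of the unknown map.

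The proofs borrow several ideas. Computing a generic Jacobian rank by specialization is standard for secant varieties, and the Vandermonde argument is Prony's. The convex analysis uses inexact dual certificates (Gross, 2011), positivity in place of trace minimization (Demanet and Hand, 2014), and quantum expanders (Hastings, 2007).

### 1.2 Contributions

1. The minimal rollout length is found to be $2r+2$ when $n\ge7r+4$, and of order $r$ up to $r\approx n^2/9$ (Theorem 1). At these lengths a rank-constrained least-squares estimator is consistent for the covariance itself (Theorem 2).
2. The bound on the number of channels cannot simply be dropped. Without it, more than $n^2/4$ input-free steps are needed on an open set of two-channel systems (Proposition 1).
3. For an explicit class of systems, a semidefinite program needs no such bound. Its finite-sample error has explicit dependence on the dimension (Theorem 3).

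Compared with Xing et al. (2022), the term $n(n+1)/2$ in the rollout length becomes $2r+2$. The additional hypotheses are the rank bound and a nondegenerate initial distribution.

### 1.3 Outline

Section 2 states the problem, and Section 3 gives the algorithm and the results. Section 4 compares rollout lengths, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius and nuclear norms $\|\cdot\|_F$ and $\|\cdot\|_*$. For $n\times n$ matrices put
$$\tau(Z)=\operatorname{tr}(Z)/n,\qquad \langle Z,Z'\rangle=\tau(Z^\top Z'),\qquad |Z|=\langle Z,Z\rangle^{1/2},\qquad \operatorname{sym}Z=(Z+Z^\top)/2 .$$
Spaces of matrices are identified with their vectorizations. The letter $c$ denotes an absolute constant that may change from line to line.

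## 2 Problem Formulation

Consider
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{1}$$
The sequences $\bar A_t$ and $\bar B_t$ are i.i.d. and centered, and their vectorizations have covariances $\Sigma_A$ and $\Sigma_B$. The two noise sequences, the initial state and the inputs at different times are mutually independent.

The state noise has $r$ channels if $\operatorname{rank}\Sigma_A\le r$, where $r<n^2$. Equivalently,
$$\bar A_t=\sum_{i=1}^r p_{i,t}A_i, \tag{2}$$
where $p_{1,t},\dots,p_{r,t}$ are centered, uncorrelated and of unit variance. Neither their distribution nor the $A_i$ are known. Put
$$k=r+1,\qquad K=(K_0,\dots,K_r)=(A,A_1,\dots,A_r).$$
"Almost every system" refers to Lebesgue measure on the tuples $K$.

Let $\mu_t=\mathbb E x_t$ and $X_t=\mathbb E x_tx_t^\top$. Let $\mathcal M_r$ be the set of pairs $(A',\Sigma')$ with $\Sigma'\succeq0$ and $\operatorname{rank}\Sigma'\le r$. A system is *identifiable in $\ell$ steps* if $(A,\Sigma_A)$ is the only member of $\mathcal M_r$ that generates $(\mu_t,X_t)_{0\le t\le\ell}$.

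**Assumption 1.** $\mu_0\ne0$, $X_0\succ0$, and $u_t=0$ for $t<\ell$.

Inputs are restored in Corollary 1.

**Problem.** Find the least $\ell$ for which almost every system is identifiable in $\ell$ steps, and estimate the system from averages over $n_r$ independent rollouts.

## 3 Identification Algorithm Based on Low Rank and Moment Snapshots

### 3.1 Moment Dynamics and Algorithm Design

For $J\in\mathbb R^{n^2\times n^2}$ define the map $\Phi_J$, linearly in $J$, by $\Phi_{\operatorname{vec}(C)\operatorname{vec}(D)^\top}(X)=CXD^\top$. With zero input, (1) gives
$$\mu_{t+1}=A\mu_t,\qquad X_{t+1}=\Phi_J(X_t)=\sum_{i=0}^rK_iX_tK_i^\top,\qquad J=\operatorname{vec}(A)\operatorname{vec}(A)^\top+\Sigma_A. \tag{3}$$
The matrix $J$ is positive semidefinite, with range $V=\operatorname{span}\{K_0,\dots,K_r\}$. The first result shows that positivity alone cannot shorten the rollouts substantially for almost every system.

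**Proposition 1.** Let $r\ge2$, let $n$ be even, and let Assumption 1 hold with $\ell\le n^2/4$. For a nonempty open set of systems, the same moments are generated by a pair $(A,\Sigma')$ with $\Sigma'\succ0$.

*Proof.* Choose orthogonal $O_1,O_2$ of size $n/2$ such that $C\mapsto O_1CO_2^\top$ has distinct eigenvalues. Let $C$ be a cyclic vector of this map with $\|C\|<1$. After a change of coordinates, $X_0$ has identity diagonal blocks and upper right block $C$. Take
$$A=\operatorname{diag}(O_1,O_2),\quad A_1=\operatorname{diag}(I,0),\quad A_2=\operatorname{diag}(0,I),\quad A_i=0\ \ (i>2).$$
Then $X_t$ has diagonal blocks $2^tI$ and upper right block $O_1^tCO_2^{-t}$. Hence $X_0,\dots,X_{\ell-1}$ are linearly independent, and $\Phi_{\Sigma_A}(X_t)=\tau(X_t)I=\Phi_{I/n}(X_t)$.

Every linear map of $\mathbb S^n$ equals $\Phi_{\Sigma'}$ for some symmetric $\Sigma'$, because the maps $X\mapsto(v^\top Xv)ww^\top$ span them all. So the linear equations $\Phi_{\Sigma'}(X_t)=\Phi_{\Sigma_A}(X_t)$, $t<\ell$, have full row rank and the solution $\Sigma'=I/n$. For every nearby $K$ they have a solution near $I/n$. The means depend only on $A$. ∎

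The algorithm therefore has two variants.

**Algorithm 1 (low-rank moment fitting).**

1. Collect $n_r$ independent input-free rollouts of length $\ell$.
2. For $0\le t\le\ell$, let $\hat\mu_t$ and $\hat X_t$ be the averages of $x_t$ and $x_tx_t^\top$.
3. If $r$ is known, return a minimizer $(\hat A,\hat\Sigma_A)$ over $(A',\Sigma')\in\mathcal M_r$ of
$$\sum_{t<\ell}\Big(\|\hat\mu_{t+1}-A'\hat\mu_t\|^2+|\hat X_{t+1}-\Phi_{J'}(\hat X_t)|^2\Big),\qquad J'=\operatorname{vec}(A')\operatorname{vec}(A')^\top+\Sigma'. \tag{4}$$
4. Otherwise, return a solution $\hat J$ of the semidefinite program
$$\min_{J'\succeq0}\ \max_{t<\ell}\,|\hat X_{t+1}-\Phi_{J'}(\hat X_t)|. \tag{5}$$

### 3.2 Performance of Algorithm 1

#### 3.2.1 Rollout Length

**Theorem 1.** Fix any initial distribution satisfying Assumption 1.

(i) If $n\ge2r+2$, almost every system is identifiable in $\ell=2r+2$ steps.

(ii) If
$$\ell\,\frac{n(n+3)}2<(r+1)n^2-\binom r2, \tag{6}$$
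then, for almost every system, infinitely many members of $\mathcal M_r$ generate the same moments. This remains true for any fixed open-loop input design, even if $B$ and $\Sigma_B$ are known. Inequality (6) holds when $\ell\le2r+1$ and $n\ge7r+4$.

(iii) If $k\le\lfloor n/3\rfloor^2$ and $q=\lceil k/\lfloor n/3\rfloor\rceil$, almost every system is identifiable in
$$\ell=2n\lceil k/n\rceil+\tfrac32q(3q+1)$$
steps.

*Proof.* See Appendices A and B. ∎

**Remark 1.** For $1\le r<\lfloor n/3\rfloor^2$ the minimal length is thus of order $r$. It equals $(2+o(1))r$ when $n\ll r\ll n^2$. Part (i) finds $A$ from far fewer than the $n$ steps that the means alone would need. The second moments leave finitely many candidates for $J$, and the means select both the right candidate and the position of $A$ in its range.

**Corollary 1.** In the setting of Theorem 1(i), append $m(m+1)/2$ steps whose input means $\nu_t$ span $\mathbb R^m$ and whose input second moments $U_t$ span $\mathbb S^m$. For almost every $K$ and every $(B,\Sigma_B)$, these $2r+2+m(m+1)/2$ steps determine $A$, $\Sigma_A$, $B$ and the map $U\mapsto\mathbb E\bar B_tU\bar B_t^\top$ on $\mathbb S^m$.

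*Proof.* The first $2r+2$ steps give $A$ and $\Sigma_A$. Then $B\nu_t=\mu_{t+1}-A\mu_t$ gives $B$. The only remaining unknown term of $X_{t+1}$ is $\mathbb E\bar B_tU_t\bar B_t^\top$. ∎

The last map is the quantity $\tilde\Sigma_B'$ of Xing et al. (2022).

**Remark 2.** Some condition on $X_0$ is needed. If $x_0$ is deterministic, then $\operatorname{rank}X_t\le k^t$, so part of the state space is never tested unless $\sum_{t<\ell}k^t\ge n$. On the other hand, a system at rest with $\Sigma_B\succ0$ has $\mu_1\neq0$ and $X_1\succ0$ after one input with $B\nu_0\ne0$. It therefore needs only one extra step.

#### 3.2.2 Asymptotic Consistency

**Theorem 2.** Let Assumption 1 hold, with $n,r,\ell$ as in Theorem 1(i) or (iii). Put
$$\eta=\max_{t\le\ell}\big(\|\hat\mu_t-\mu_t\|+\|\hat X_t-X_t\|\big).$$
For almost every system there are $\kappa,\eta_0>0$ such that, whenever $\eta\le\eta_0$, minimizers of (4) exist and satisfy
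$$\|\hat A-A\|+\|\hat\Sigma_A-\Sigma_A\|\le\kappa\eta .$$
Hence $(\hat A,\hat\Sigma_A)\to(A,\Sigma_A)$ almost surely as $n_r\to\infty$. If the states have finite fourth moments, the error is $O_P(n_r^{-1/2})$.

*Proof.* See Appendix C. ∎

### 3.3 Finite-Sample Analysis

Problem (4) is not convex, and $\kappa$ is not explicit. Both drawbacks disappear for the following class.

**Assumption 2.** The input is zero, and the following hold.

(i) There is an orthogonal $O$ such that
$$\sum_{s=1}^{\ell-1}|\tau(O^s)|\le1,\qquad \|A-O\|+\|\mathbb E\bar A_t\bar A_t^\top\|\le\ell^{-3/2}.$$

(ii) $V$ has a basis $L_1,\dots,L_k$, orthonormal for $\langle\cdot,\cdot\rangle$, with $\|L_i\|^2\le\gamma$.

(iii) $X_0=I+G/4$, where $G=(\Gamma+\Gamma^\top)/\sqrt{2n}$ and $\Gamma$ has independent standard Gaussian entries. The matrix $G$ is drawn once and used for all rollouts.

(iv) $\|x_t\|^2\le\beta n$ almost surely for $t\le\ell$.

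The algorithm is not told $O$ or $V$.

**Example 1.** A ring network normally shifts its state cyclically. With probability at most $\ell^{-3/2}/6$ per step, it instead applies one of $r$ other unknown permutations. If the $r+1$ permutation matrices have disjoint supports and $\ell\le n$, then (i) and (ii) hold with $\gamma=1$. Let $x_0=\mu_0+(X_0-\mu_0\mu_0^\top)^{1/2}\xi$, where $\|\mu_0\|\le1/4$ and $\xi$ has independent uniform signs. When $\|G\|\le3$, (iv) holds with $\beta=3$.

**Theorem 3.** There is an absolute constant $c$ with the following property. Let Assumption 2 hold with $n\ge2$ and
$$c\,\gamma^2k^3\log n\le\ell\le n/\log n .$$
With probability at least $1-1/n$ over $G$, one has $X_0\succ0$ and the following.

(i) $J$ is the only positive semidefinite matrix, of any rank, that generates $X_0,\dots,X_\ell$.

(ii) If $\delta\in(0,1)$ and $n_r\ge c\beta n\log(n/\delta)$, then with probability at least $1-\delta$ over the rollouts, every solution of (5) satisfies
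$$\frac1n\|\hat J-J\|_*\le c\,k\sqrt{\frac{\beta n\log(n/\delta)}{n_r}} .$$

*Proof.* See Appendix D. ∎

**Remark 3.** Here $\|J\|_*/n$ is close to one, so (ii) bounds a relative error. If $A$ has distinct eigenvalues, then for almost every $\mu_0$ it is the only element of the range of $J$ that satisfies $A\mu_t=\mu_{t+1}$ for $t<\ell$ (Lemma 2). With exact moments, $A$ and $\Sigma_A$ then follow from $J$ by linear algebra.

## 4 Numerical Comparison

The table evaluates the two sufficient rollout lengths for one input. The entries come from the formulas; no simulation is reported.

| $n$ | $r$ | Xing et al. (2022) | Corollary 1 |
|---|---|---|---|
| 10 | 1 | 56 | 5 |
| 100 | 1 | 5051 | 5 |
| 100 | 10 | 5051 | 23 |
| 1000 | 10 | 500501 | 23 |

## 5 Conclusion and Future Work

When only two moments are observed, the rollout length is governed by the number of noise channels. In large dimension it is exactly $2r+2$.

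The convex guarantee obtained here covers only nearly lossless systems with weak noise, and its length $O(r^3\log n)$ is probably not optimal. Efficient recovery of almost every system in $O(r)$ steps remains open, as does the minimal length from a deterministic initial state.

## Appendix

## A The Linearized Problem

For $k$-tuples $K,D$ and $X\in\mathbb S^n$ let
$$T_{K,D}(X)=\sum_{i=0}^r\big(D_iXK_i^\top+K_iXD_i^\top\big).$$
Call $D$ *trivial* if $D_i=\sum_j\Omega_{ij}K_j$ with $\Omega$ skew-symmetric. In that case $T_{K,D}=0$.

Call $K$ *rigid on* $X_0,\dots,X_{\ell-1}$ if the solutions $D$ of $T_{K,D}(X_t)=0$, $t<\ell$, form a space of dimension at most $\binom k2$. This condition is Zariski open in $(K,X_0,\dots,X_{\ell-1})$. When the $K_i$ are linearly independent, it says that all solutions are trivial.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where the $\lambda_j$ are distinct primes.

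**Lemma 1.** Let $n,r,\ell$ be as in Theorem 1(i) or (iii). There are $H\in\mathbb S^n$ and a tuple $K$ that is rigid on the matrices $\Lambda^tH\Lambda^t$, $0\le t<\ell$.

*Proof.* Let $\mathbf K_j=[K_0e_j\ \cdots\ K_re_j]\in\mathbb R^{n\times k}$, and define $\mathbf D_j$ likewise. Then
$$T_{K,D}(\Lambda^tH\Lambda^t)=\sum_{j,j'}H_{jj'}(\lambda_j\lambda_{j'})^tC_{jj'},\qquad C_{jj'}=\operatorname{sym}(\mathbf D_j\mathbf K_{j'}^\top+\mathbf K_j\mathbf D_{j'}^\top)=C_{j'j}. \tag{7}$$
The products $\lambda_j\lambda_{j'}$, $j\le j'$, are distinct. Vandermonde's determinant gives the following fact.

> (V) If a linear combination of at most $\ell$ of the sequences $(\lambda_j\lambda_{j'})^t$, $j\le j'$, vanishes for $0\le t<\ell$, then all its coefficients vanish.

**Case (i): $\ell=2k\le n$.** Read coordinates modulo $n$, and take the cyclic shifts $K_ie_j=e_{j-i}$. Row $a$ of $\mathbf K_j$ is nonzero exactly when $j\in N(a):=\{a,\dots,a+r\}$. Let $H=I+\varepsilon P$, where $P$ is the adjacency matrix of the path $1,2,\dots,n$.

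The map from $D$ to the $\ell$ matrices (7) has the form $\mathcal A_0+\varepsilon\mathcal A_1$. Suppose its kernel has dimension greater than $\binom k2$ along a sequence of nonzero $\varepsilon\to0$. By compactness of the Grassmannian, there is then a space of dimension $\binom k2+1$ whose elements satisfy
$$\mathcal A_0D=0,\qquad \mathcal A_1D\in\operatorname{im}\mathcal A_0. \tag{8}$$
It therefore suffices to show that (8) forces $D$ to be trivial.

For any $D$, the $(a,b)$ entry of $\mathcal A_0D$ involves only the sequences $\lambda_j^{2t}$ with $j\in N(a)\cup N(b)$. There are at most $2k$ of them. By (V), $\mathcal A_0D=0$ implies $C_{jj}=0$ for every $j$. Since $\mathbf K_j$ has orthonormal columns, $\mathbf D_j=\mathbf K_j\Omega_j$ with $\Omega_j$ skew-symmetric.

Put $\Delta_j=\Omega_j-\Omega_{j+1}$ for $1\le j<n$, with rows and columns numbered $0,\dots,r$ and all other entries read as zero. Then
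$$2[C_{j,j+1}]_{ab}=\Delta_j[j-a,\,j+1-b]+\Delta_j[j-b,\,j+1-a]. \tag{9}$$
Set $\Delta_0=0$, corresponding to the absent edge from $n$ to $1$. We show that $\Delta_{j-1}=0$ implies $\Delta_j=0$.

Take $0\le v\le u<r$, and put $a=j-u$, $b=j-v$ and $s=u-v$. The set $N(a)\cup N(b)$ is an arc with $k+s<n$ elements. An edge $(h,h+1)$ contributes to the $(a,b)$ entry of $\mathcal A_1D$ only if one end lies in $N(a)$ and the other in $N(b)$. This forces $b-1\le h\le a+r$, a range of $k-s+1$ values. The range contains $j$, and it contains $j-1$, whose contribution is zero.

The second condition in (8) is thus, at entry $(a,b)$, a relation among at most $(k+s)+(k-s)=2k$ sequences. By (V), expression (9) vanishes, that is,
$$\Delta_j[u+1,v]=\Delta_j[u,v+1]\qquad(0\le v\le u<r).$$
Applying this repeatedly moves any entry below the diagonal along its antidiagonal. It ends at a diagonal entry or at an entry equal to its own transpose, and both are zero by skew-symmetry. So $\Delta_j=0$. All $\Omega_j$ coincide, and $D$ is trivial.

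**Case (iii).** Put $w=2\lceil k/n\rceil$, so that $w\le3q\le n$. Let $H_{jj'}=1$ if $\max(j,j')\le3q$ or $\min(j,j')\le w$, and $H_{jj'}=0$ otherwise. At most $\ell$ unordered pairs occur, so by (V) a solution has $C_{jj'}=0$ for each of them. It remains to check two generic properties of $K$.

*First, the equations with $j,j'\le3q$ force $D$ to be trivial on the first $3q$ columns.* These equations say that
$$\sum_i(y^\top D_ix)(y^\top K_ix)=0$$
for all $y$ and all $x$ supported on those columns. One example with linearly independent forms $y^\top K_ix$ suffices.

Split $x$ into $q$ blocks $x_v\in\mathbb R^3$. Split $y$ into $\lfloor n/3\rfloor$ blocks $y_u\in\mathbb R^3$ and a remainder. Let the forms be $y_u^\top x_v$ for $k$ distinct pairs $(u,v)$. The relation splits into parts homogeneous in every block. Each part involves at most four of the forms, namely the entries of $[y_u\ y_{u'}]^\top[x_v\ x_{v'}]$.

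The common zero set of these four forms in $\mathbb C^{12}$ has dimension 8. Indeed, its strata by the rank of $[y_u\ y_{u'}]$ have dimensions $6+2$, $4+4$ and $0+6$. So the four forms, and every subset of them, are a regular sequence. All their relations are therefore generated by the Koszul relations (Eisenbud, 1995, Chapters 17–18). In this degree, those are exactly the trivial $D$.

*Second, if $\operatorname{sym}(\mathbf D\mathbf K_{j'}^\top)=0$ for all $j'\le w$, then $\mathbf D\in\mathbb R^{n\times k}$ is zero.* Again one example suffices. Divide the $k$ columns into $w/2$ groups of size at most $n$. To a group of size $s$ assign two of the $\mathbf K_{j'}$, which vanish outside the group and equal $[e_1\ \cdots\ e_s]$ and $[e_1\ 2e_2\ \cdots\ se_s]$ on it. If $Z$ is the corresponding part of $\mathbf D$, then $[Z\ 0]$ and $[Z\operatorname{diag}(1,\dots,s)\ 0]$ are both skew-symmetric. Hence $Z=0$.

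Take $K$ with both properties. After subtracting a trivial solution, $\mathbf D_j=0$ for $j\le3q$. For $j>3q$, the equations $C_{jj'}=0$ with $j'\le w$ then give $\mathbf D_j=0$. ∎

## B Proof of Theorem 1

**Lemma 2.** Let $A$ have distinct eigenvalues, and let $\mathcal Z$ be an affine space of $n\times n$ matrices with $\dim\mathcal Z<\ell$. For almost every $\mu$, no nonzero $Z\in\mathcal Z$ satisfies $ZA^t\mu=0$ for all $0\le t<\ell$.

*Proof.* For $Z\ne0$ let $\mathcal O_s(Z)=\bigcap_{t<s}\ker ZA^t$. If two consecutive spaces with $s\le\ell$ coincide, then $\mathcal O_\ell(Z)$ is a proper $A$-invariant subspace. There are finitely many such subspaces. Otherwise $\dim\mathcal O_\ell(Z)\le n-\ell$. The union of the spaces of this second kind is semialgebraic, of dimension at most $n-\ell+\dim\mathcal Z<n$. ∎

**Parts (i) and (iii).** In both cases $\ell>k$. Until Step 4, regard (3) as an algebraic recursion with arbitrary $\mu_0\in\mathbb R^n$ and $X_0\in\mathbb S^n$.

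*Step 1: rigidity on the system's own moments.* Take $K,H$ from Lemma 1. By openness, assume that $K_0$ is invertible. Put $g=\Lambda K_0^{-1}$ and
$$K^\varepsilon=(\Lambda,\ \varepsilon gK_1,\ \dots,\ \varepsilon gK_r),\qquad\varepsilon\ne0 .$$
On any given matrices, $K^\varepsilon$ is rigid exactly when $K$ is, as the substitution $D\mapsto(gD_0,\,gD_1/\varepsilon,\dots,gD_r/\varepsilon)$ shows. The moments that $K^\varepsilon$ generates from $X_0=H$ tend to $\Lambda^tH\Lambda^t$ as $\varepsilon\to0$. So for small $\varepsilon$ the tuple $K^\varepsilon$ is rigid on its own moments. This property is Zariski open in $(K,X_0)$, hence holds for almost every pair.

*Step 2: finitely many candidates.* Fix an $X_0$ for which it holds for almost every $K$. Let $f(K)=(X_1,\dots,X_\ell)$. Its derivative in direction $D$ obeys
$$\dot X_{t+1}=\Phi_J(\dot X_t)+T_{K,D}(X_t),\qquad \dot X_0=0 .$$
By rigidity, this derivative has rank $d=kn^2-\binom k2$ almost everywhere.

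The map $f$ factors through the positive semidefinite $J$ of rank at most $k$, which form a semialgebraic set of dimension $d$. Let $Y$ be the set of values attained by infinitely many such $J$. The fibers over $Y$ have positive dimension, so $\dim Y<d$ by semialgebraic triviality (Bochnak et al., 1998, Section 9.3). The semialgebraic set $f^{-1}(Y)$ therefore has empty interior, and so has measure zero.

Thus, for almost every $K$, the $K_i$ are linearly independent, $K$ is rigid on its moments, and only finitely many such $J'$ generate $X_1,\dots,X_\ell$. Call these the *candidates*.

*Step 3: one candidate.* Suppose the range $V'$ of a candidate $J'$ contains $V$. Then $V'=V$, so for some $D$
$$J'-J=\sum_i\big(\operatorname{vec}(D_i)\operatorname{vec}(K_i)^\top+\operatorname{vec}(K_i)\operatorname{vec}(D_i)^\top\big).$$
This $D$ satisfies $T_{K,D}(X_t)=0$ for $t<\ell$. It is trivial, whence $J'=J$. Every other candidate therefore meets $V$ in a proper subspace.

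Replacing $K_i$ by $\sum_jR_{ij}K_j$, with $R$ orthogonal, preserves $J$, the candidates and Lebesgue measure. For Haar-almost every $R$, the new $K_0$ avoids those finitely many proper subspaces of $V$. By Fubini's theorem, for almost every $K$ the matrix $A$ lies in the range of no candidate other than $J$. We may also assume that $A$ has distinct eigenvalues.

Apply Lemma 2 to $V'-A$ for each candidate, including $J$, and take $\mu_0$ outside the exceptional sets. Let $(A',\Sigma')\in\mathcal M_r$ generate the same moments. Its matrix $J'$ is a candidate whose range contains $A'$, and $(A'-A)A^t\mu_0=0$ for $t<\ell$. Lemma 2 gives $A'=A$. Then $J'=J$, and so $\Sigma'=\Sigma_A$.

We have shown that almost every triple $(K,X_0,\mu_0)$ has three properties:

(a) it is identifiable in $\ell$ steps;

(b) every solution of $T_{K,D}(X_t)=0$, $t<\ell$, is trivial, and the $K_i$ are linearly independent;

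(c) no nonzero element of $V$ annihilates all of $\mu_0,\dots,\mu_{\ell-1}$.

*Step 4: every initial distribution.* These properties are invariant under
$$(K_i,X_0,\mu_0)\mapsto(gK_ig^{-1},\ gX_0g^\top,\ \alpha g\mu_0),\qquad g\text{ invertible},\ \alpha>0 .$$
This group preserves null sets of tuples and acts transitively on the open set $\{X_0\succ0,\ \mu_0\neq0\}$. Hence (a)–(c) hold for every such $(X_0,\mu_0)$ and almost every $K$.

**Part (ii).** For any fixed open-loop design, $(\mu_t,X_t)_{1\le t\le\ell}$ is a polynomial function of $K$ with $\ell n(n+3)/2$ components. On an open set of full measure, its derivative has maximal rank and $A_1,\dots,A_r$ are linearly independent. By the constant rank theorem and (6), the fibers in this set have dimension greater than $\binom r2$. The tuples giving one pair $(A,\Sigma_A)$ form an orbit of the orthogonal group of order $r$, of dimension $\binom r2$. Each fiber thus contains infinitely many pairs.

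For $\ell=2r+1$, (6) reads $n(n-6r-3)>r(r-1)$, which holds when $n\ge7r+4$. ∎

## C Proof of Theorem 2

Take a system with properties (a)–(c), and write $\theta=(A,\Sigma_A)$. For $\theta'\in\mathcal M_r$, let $R(\theta')$ be the vector of residuals in (4), computed with the exact moments.

For small $\eta$ we have $\hat X_0\succeq X_0/2$, and so
$$\operatorname{tr}\Phi_{J'}(\hat X_0)\ge\tfrac12\lambda_{\min}(X_0)\big(\|A'\|_F^2+\operatorname{tr}\Sigma'\big).$$
Minimizers $\hat\theta$ of (4) therefore exist and lie in a fixed compact set. The cost at $\theta$ is $O(\eta^2)$, so $\|R(\hat\theta)\|=O(\eta)$.

By (a), $\theta$ is the only zero of $R$. It remains to show that the derivative of $R$ at $\theta$ is injective. Near $\theta$, the set $\mathcal M_r$ is a manifold whose tangent vectors come from variations $D$ of $K$. If the derivative vanishes in direction $D$, then $D$ is trivial by (b), so $\dot J=0$ and $\dot A=D_0\in V$. By (c), $\dot A=0$, and then $\dot\Sigma_A=0$.

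Consequently $\|\theta'-\theta\|$ is at most a constant times $\|R(\theta')\|$ on the compact set. The last two claims follow from the strong law of large numbers and Chebyshev's inequality. ∎

## D Proof of Theorem 3

We use the following fact twice. If $-Q\preceq Z\preceq Q$, then $|Z|\le|Q|$, because $\operatorname{tr}[(Q-Z)(Q+Z)]\ge0$.

**Lemma 3.** Let Assumption 2(ii) hold. Let $\bar X,S_0,\dots,S_{\ell-1}\in\mathbb S^n$, and put $\mathcal E(Z)=\ell^{-1}\sum_tS_tZS_t$. Suppose that, for some $\lambda\le10^{-3}/(\gamma k^{3/2})$,
$$\|\bar X-I\|\le\lambda,\qquad |\mathcal E(Z)-\tau(Z)I|\le\lambda|Z|\ \text{ for all }Z,\qquad \big[\mathcal E(L_i^\top L_j)\big]_{i,j}\succeq\tfrac12I_{kn}. \tag{10}$$
If $J'\succeq0$ and $|\Phi_{J'-J}(X)|\le e$ for each $X\in\{\bar X,S_0,\dots,S_{\ell-1}\}$, then $\|J'-J\|_*\le63\,kne$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. Write $J'-J=T+N$, where $N=\Pi^\perp J'\Pi^\perp\succeq0$. Then
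$$\Phi_N(X)=\sum_\alpha F_\alpha XF_\alpha^\top,\qquad \Phi_T(X)=\sum_i\big(L_iXD_i^\top+D_iXL_i^\top\big),$$
where $F_\alpha\perp V$ and $\operatorname{vec}D_i=n^{-1}(I-\Pi/2)T\operatorname{vec}L_i$. In particular $\langle D_i,L_j\rangle=\langle D_j,L_i\rangle$. Put $d^2=\sum_i|D_i|^2$ and $f=\sum_\alpha|F_\alpha|^2$. Then $\|J'-J\|_*\le n(2\sqrt k\,d+f)$.

For linear maps define the semi-inner product $(\Psi,\Psi')=\ell^{-1}\sum_t\langle\Psi(S_t),\Psi'(S_t)\rangle$. If $\Psi(X)=CXD^\top$ and $\Psi'(X)=C'XD'^\top$, then
$$(\Psi,\Psi')=\langle D^\top D',\mathcal E(C^\top C')\rangle=\langle C,C'\rangle\langle D,D'\rangle\pm\lambda|C^\top C'|\,|D^\top D'|, \tag{11}$$
where $\pm z$ denotes a term of modulus at most $z$. Note also that $\sum_i|L_i^\top Z|^2\le\gamma k|Z|^2$ and $\gamma\ge1$.

*Bounding $d$ by $f$.* Let $\Psi_1(X)=\sum_iL_iXD_i^\top$ and $\Psi_2(X)=\sum_iD_iXL_i^\top$. The last condition in (10) gives $(\Psi_2,\Psi_2)=(\Psi_1,\Psi_1)\ge d^2/2$. By (11),
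$$(\Psi_1,\Psi_2)\ge\sum_{i,j}\langle D_i,L_j\rangle^2-\lambda\gamma kd^2 .$$
Hence $(\Phi_T,\Phi_T)\ge d^2/4$.

Equation (11) also gives $(\Phi_N,\Phi_N)\le f^2+\lambda|\Phi_N(I)|^2$. Since $I\preceq2\bar X$,
$$|\Phi_N(I)|\le2|\Phi_N(\bar X)|\le2e+2|\Phi_T(\bar X)|\le2e+6\sqrt{\gamma k}\,d .$$
The triangle inequality yields $d/2\le e+f+\sqrt\lambda\,(2e+6\sqrt{\gamma k}\,d)$. Thus
$$0.3\,d\le2e+f. \tag{12}$$

*Bounding $f$ by $d$.* Let $\Psi_0(X)=\sum_iL_iXL_i^\top$ and $\mathcal L(\Psi)=\tau(\Psi(\bar X))-(\Psi_0,\Psi)$. For $\Psi(X)=CXD^\top$, (10) and (11) give
$$\mathcal L(\Psi)=\langle\Pi^\perp C,\Pi^\perp D\rangle\pm2\lambda\gamma k|C||D| .$$
Therefore
$$\mathcal L(\Phi_{J'-J})\ge f-2\lambda\gamma k(f+2\sqrt k\,d)\ge f/2-0.004\,d .$$
Since $(\Psi_0,\Psi_0)\le2k$, the left side is at most $3\sqrt k\,e$. So $f\le6\sqrt k\,e+0.01\,d$.

Together with (12), this gives $d\le28\sqrt k\,e$ and $f\le7\sqrt k\,e$. ∎

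**Lemma 4.** Under the hypotheses of Theorem 3, put $G_t=O^tGO^{-t}$ and $\zeta=\sqrt{\log n/\ell}$. With probability at least $1-1/n$, one has $\|G\|\le3$, and each of the averages over $0\le t<\ell$ of
$$G_t,\qquad G_t\otimes G_t,\qquad G_tMG_t\quad(M=L_i^\top L_j/\gamma,\ \ 1\le i,j\le k)$$
is within $c\zeta$ of its expectation in spectral norm.

*Proof.* The hypotheses force $n$ to be large. Let $p=\lceil\log n\rceil$ and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. We use three standard facts.

- The noncommutative Khintchine inequality (Pisier, 2003, Section 9.8): a centered Gaussian matrix $Y$ of size at most $n^2$ satisfies $\|Y\|_{L^p}\le c\sqrt p\,\max(\|\mathbb EY^\top Y\|,\|\mathbb EYY^\top\|)^{1/2}$.
- $\mathbb P\{\|G\|>2+s\}\le2e^{-ns^2/4}$ (Davidson and Szarek, 2001). In particular $\|G\|_{L^{2p}}\le c$.
- If $Q$ is bilinear and $G'$ is an independent copy of $G$, then $\|Q(G,G)-\mathbb EQ(G,G)\|_{L^p}\le2\|Q(G,G')\|_{L^p}$. To see this, replace the expectation by $Q(G',G')$ using Jensen's inequality, and rotate $(G,G')$ by $45^\circ$.

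We show that each of
$$Y_1=\sum_tG_t,\qquad Y_2=\sum_tG_t\otimes G_t',\qquad Y_3=\sum_tG_tMG_t'\quad(\|M\|\le1)$$
has $L^p$ norm at most $c\sqrt{p\ell}$.

From $\mathbb EGWG=\tau(W)I+W^\top/n$ we get
$$\|\mathbb EG_tWG_{t'}\|\le|\tau(O^{-t}WO^{t'})|+\|W\|/n. \tag{13}$$
With $W=I$, Assumption 2(i) gives $\sum_{t'}\|\mathbb EG_tG_{t'}\|\le4$. So the block matrix $[\mathbb EG_tG_{t'}]_{t,t'}$ has norm at most 4. Conditionally on $G'$, it follows that $\|\mathbb E_GY_i^\top Y_i\|\le4\ell\max(1,\|G'\|^2)$. Since $Y_1$ and $Y_2$ are symmetric, the Khintchine inequality settles them.

For $Y_3$, (13) also gives
$$\|\mathbb E_GY_3Y_3^\top\|\le\sum_{t,t'}|\xi_{tt'}|+\frac{\ell^2\|G'\|^2}{n},\qquad \xi_{tt'}=\tau\big(O^{-t}MG'_tG'_{t'}M^\top O^{t'}\big).$$
Here $\sum_{t,t'}|\mathbb E\xi_{tt'}|\le4\ell$. Each $\xi_{tt'}$ equals $\tau(C_1G'C_2G')$ with $\|C_1\|,\|C_2\|\le1$. The Gaussian Poincaré inequality bounds its variance by $(2/n)\,4\,\mathbb E\|G'\|_F^2/n^2\le16/n^2$. Hypercontractivity for Gaussian polynomials of degree two (Janson, 1997, Chapter 5) then gives $\|\xi_{tt'}-\mathbb E\xi_{tt'}\|_{L^p}\le4p/n$. As $\ell\le n/\log n$, the displayed bound has $L^p$ norm at most $c\ell$. This settles $Y_3$.

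By decoupling and Markov's inequality, each of the $k^2+2\le n^2$ averages deviates by more than $c\zeta$ with probability at most $n^{-4}$. A union bound, including the event $\|G\|>3$, completes the proof. ∎

**Proof of Theorem 3.** Work on the event of Lemma 4, on which $I/4\preceq X_0\preceq2I$.

Assumption 2(i) gives $\|\Phi_J(X)-OXO^\top\|\le3\ell^{-3/2}\|X\|$ for $X\in\mathbb S^n$. Iterating,
$$\|X_t-I-G_t/4\|\le c\ell^{-1/2}\qquad(t\le\ell).$$
Put $\bar X=\ell^{-1}\sum_{t<\ell}X_t$ and $S_t=4(X_t-\bar X)$. Then $\|\bar X-I\|\le c\zeta$ and $\|S_t-G_t\|\le c\zeta$.

We have $\mathbb EG_tZG_t=\tau(Z)I+Z^\top/n$ and $1/n\le\zeta$. Lemma 4 therefore gives
$$|\mathcal E(Z)-\tau(Z)I|\le c\zeta|Z|,\qquad \|\mathcal E(L_i^\top L_j)-\delta_{ij}I\|\le c\gamma\zeta .$$
The block matrix in (10) is thus within $ck\gamma\zeta$ of the identity. The lower bound on $\ell$ makes all of (10) hold. By Lemma 3, every $J'\succeq0$ satisfies
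$$\frac1n\|J'-J\|_*\le ck\max_{t<\ell}|\Phi_{J'}(X_t)-X_{t+1}|. \tag{14}$$
This proves (i).

For (ii), the matrices $x_tx_t^\top-X_t$ have norm at most $\beta n$, and their matrix variance has norm at most $\beta n\|X_t\|\le c\beta n$. The matrix Bernstein inequality (Tropp, 2015) and a union bound over $t$ give, with probability at least $1-\delta$,
$$\eta:=\max_{t\le\ell}\|\hat X_t-X_t\|\le c\sqrt{\beta n\log(n/\delta)/n_r}\le1/8 .$$
The objective in (5) is at most $c\eta$ at $J$, and hence at $\hat J$. Since $\hat X_0\succeq I/8$, we have $|\Phi_{\hat J}(I)|\le8|\Phi_{\hat J}(\hat X_0)|\le c$. Consequently
$$|\Phi_{\hat J}(X_t-\hat X_t)|\le\eta|\Phi_{\hat J}(I)|\le c\eta .$$
Thus $|\Phi_{\hat J}(X_t)-X_{t+1}|\le c\eta$, and (14) gives (ii). ∎
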